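# Cache-less Users Asymptotically Only Shrink the Library in Fog-RAN Caching with Linear Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cache-aided Fog Radio Access Network (Fog-RAN) of Wan, Tuninetti, Ji and Caire, a Macro-cell Base Station (MBS) with $N$ files serves $k$ cache-less users and $\mathsf H$ cache-equipped Small-cell Base Stations (SBSs), which cooperate over a sidelink. When the topology is known and $N>k$, their bounds see the library only through $n=N-k$, as if the files of the cache-less users had been deleted before placement. We ask whether the optimal tradeoff has this property too.

For linear placement with arbitrary delivery, we show that asymptotically it does, although the tradeoff itself is unknown. A tensor-product construction lifts every such code for $n$ files to a code for $n+k$ files and $k$ cache-less users. Apart from the $k$ files that must be broadcast, the memory and both loads grow by a factor of at most $e/(e-1)$. The factor is $1+O(L^{-1/2})$ if every occupied SBS has at least $L$ users. For fixed $\mathsf H$ and $n\to\infty$, the relative loss in load at unchanged memory vanishes, uniformly in $k$, the memory and the occupancy numbers.

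For unrestricted codes there is no loss in three cases, which we solve exactly: two SBSs, large caches, and the minimum-downlink corner for small caches. Finally, if only distinct requests must be served, linear placement suffers a strictly positive loss in a network with three SBSs.

## I. Introduction

Coded caching [2] uses content stored before the requests are known to make one transmission useful to many receivers. Wan, Tuninetti, Ji and Caire [1] combined it with device-to-device delivery [3], shared caches [4] and cache-less users [5] in a single Fog-RAN model. They observed that the $k$ files sent to the cache-less users also reach the SBSs. An SBS therefore needs only $n=N-k$ parities of a Maximum Distance Separable (MDS) code in order to recover one subfile of each of the $N$ files.

### A. Brief Description of the Problem

Suppose a genie announced the requests of the cache-less users before placement. Their files could be ignored, leaving a network with $n$ files and no cache-less users. Footnote 4 of [1] notes that coding matches this genie once the caches hold $n$ files. We ask:

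*How much is it worth, in general, to know the requests of the cache-less users in advance?*

If the answer is nothing, then cache-less users only shrink the library, and $k$ can be removed from the problem. The optimal tradeoff is open even for $k=0$, so we cannot simply compute both sides. We need a way to convert codes whose structure we do not know.

The parities of [1] do this when each file is cached separately. They do not apply to caches that already mix different files, which can be strictly better [9]–[11]. Nor can we just run a given code on $n$ MDS combinations of the $N$ files. A requested file would then depend on all $n$ combinations, while the code delivers one per user.

### B. Related Works

*a) Coded placement in asymmetric networks.* Using the traffic of one receiver to decode the cache of another appears in [1], [6]–[8], and our schemes in Section IV use this idea. Cao et al. [6] solved the two-cache problem with single requests and no sidelink.

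*b) Gap results.* The schemes of [1] are within a factor 22 of optimal for equal occupancy numbers, and within $2\min\{\mathsf H,n/M\}$ for general ones, where $M<n$ is the cache size. Without sidelink or cache-less users, the factors 2.00884 for single requests [12] and 6 for equal numbers of requests [13] are known. Such gaps bound the value of the genie by factors that do not tend to one.

*c) Embedding one code in a larger system.* In hotplug caching [14], the set of active users is unknown at placement. Tuninetti [15] embeds a class of classical schemes into that model by Reed–Muller codes. Our unknown set consists of files, and we lift every linear placement. The device of attaching vectors in general position to the nodes and working in tensor powers is borrowed from distributed storage [16].

### C. Contributions

- **Lifting.** Every code with linear placement tolerates any number of cache-less users, with an explicit loss that does not depend on that number (Theorem 1).
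- **Asymptotic answer.** Under linear placement and for a fixed number of SBSs, the relative value of the genie tends to zero as $n\to\infty$, uniformly in all other parameters (Theorem 2).
- **An obstruction.** Under linear placement and distinct requests, the loss can be positive (Theorem 3).
- **Exact optimality.** For unrestricted codes and arbitrary occupancy numbers, we determine the whole region when $\mathsf H=2$ or $M\ge(1-1/\mathsf H)n$, and the minimum-downlink corner when $\mathsf HM\le n$. The genie is useless in these cases (Theorem 4).

We do not settle whether the loss is exactly zero for all finite networks under worst-case demands. We also do not extend Theorems 1 and 2 to nonlinear placement.

### D. Paper Organization

Section II gives the model. Section III treats linear placement, and Section IV treats unrestricted codes. Section V concludes. The converse proofs are in the Appendices.

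### E. Notation Convention

We write $[a]=\{1,\dots,a\}$, $[a]^+=\max\{a,0\}$ and $F_{\mathcal A}=(F_i)_{i\in\mathcal A}$. Lengths, entropies and dimensions are measured in files unless stated otherwise.

## II. System Model

We use the topology-aware model of [1], with $k=\mathsf K_{\rm mbs}$. Fix a finite field $\mathbb F$. The MBS holds $N=n+k$ independent files $F_i$, uniform on $\mathbb F^B$, where $n\ge1$. SBS $h\in[\mathsf H]$ serves $L_h$ users (its *occupancy number*). We assume $L_1\ge\dots\ge L_{\mathsf H}\ge0$ and $K:=\sum_hL_h\ge1$.

*Placement Phase.* SBS $h$ stores a function $Z_h$ of the library, of length at most $M$. The placement is *linear* if $Z_h=\sum_i\Lambda_{h,i}F_i$ for matrices $\Lambda_{h,i}$ over $\mathbb F$.

*Delivery Phase.* Each user requests one file, and all nodes learn the requests. The MBS broadcasts $X_0$, of length at most $R_{\rm mbs}$. Each SBS $h$ then broadcasts a function $X_h$ of $(Z_h,X_0)$ to the other SBSs. The lengths of these messages may depend on the requests, and sum to at most $R_{\rm sbs}$. The $k$ cache-less users decode from $X_0$. SBS $h$ decodes the files of its users from $(Z_h,X_0,\dots,X_{\mathsf H})$. Delivery and decoding need not be linear.

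*Objective.* Let $R_0:=R_{\rm mbs}-k$ be the *excess downlink load*. Let $\mathcal R_{n,k}(\mathbf L)$ be the closure of the set of triples $(M,R_0,R_{\rm sbs})$ for which, along some sequence $B\to\infty$, the error probability vanishes for every demand. Define $\mathcal R^{\rm lin}_{n,k}(\mathbf L)$ in the same way for linear placement.

We may always enlarge the requests of the cache-less users to $k$ different files, which every SBS can then decode. Hence we assume $L_h\le n$ without loss of generality. A demand is then given by the set $\mathcal T$ of the other $n$ files, and by sets $\mathcal D_h\subseteq\mathcal T$ with $|\mathcal D_h|=L_h$.

**Proposition 1.** $\mathcal R_{n,k+1}(\mathbf L)\subseteq\mathcal R_{n,k}(\mathbf L)$ and $\mathcal R^{\rm lin}_{n,k+1}(\mathbf L)\subseteq\mathcal R^{\rm lin}_{n,k}(\mathbf L)$.

*Proof.* Let the last cache-less user always request the last file. For each demand, group the values of $X_0$ by the output of that user's decoder. The group of a uniform $a\in\mathbb F^B$ has expected size at most $|\mathbb F|^{B(R_{\rm mbs}-1)}$. There are finitely many demands. By Markov's inequality, there is thus an $a$ for which, under every demand, the group has size at most $B|\mathbb F|^{B(R_{\rm mbs}-1)}$ and the error probability given that the last file equals $a$ vanishes.

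Fix the last file to $a$, and send the index of $X_0$ within the group. This saves one file of downlink. A linear placement becomes affine, and its constant term can be dropped. ∎

The same argument shows that $\mathcal R_{n,0}$ is the genie-aided region. Our question is how close $\mathcal R_{n,k}$ comes to it.

## III. Linear Placement: Lifting to Any Number of Cache-less Users

### A. Main Results and Discussion

**Theorem 1 (Lifting).** *Let $L_{\min}$ be the smallest nonzero occupancy number, and let $\epsilon=\min\{1/e,\ 1/(2\sqrt{L_{\min}})\}$. If $(M,R_0,R_{\rm sbs})\in\mathcal R^{\rm lin}_{n,0}(\mathbf L)$, then for every $k$ the region $\mathcal R^{\rm lin}_{n,k}(\mathbf L)$ contains both*

$$\frac{1}{1-\epsilon}\,(M,R_0,R_{\rm sbs})\qquad\text{and}\qquad\Big(M,\ R_0+\tfrac12\sum_h\sqrt{L_h},\ R_{\rm sbs}\Big).$$

The first point has a loss that does not depend on $\mathsf H$, and it keeps a zero load at zero. The second keeps the memory unchanged. Both are nearly lossless when the occupancy numbers are large. The next result removes that condition.

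**Theorem 2 (Asymptotically no loss).** *For every $\mathsf H$ and $\delta>0$ there is $n_0$ such that, for all $n\ge n_0$, all $k$ and all $\mathbf L$,*

$$(M,R_0,R_{\rm sbs})\in\mathcal R^{\rm lin}_{n,0}(\mathbf L)\ \Longrightarrow\ \big(M,\ R_0+\delta(R_0+R_{\rm sbs}),\ R_{\rm sbs}\big)\in\mathcal R^{\rm lin}_{n,k}(\mathbf L).$$

The error is relative to the excess load, so the statement is not weakened by a large $k$. In particular, without sidelink, the optimal excess loads with and without the genie differ by a factor of at most $1+\delta$ at every memory size.

Some loss is unavoidable in the following sense.

**Theorem 3 (A positive loss for distinct requests).** *Let $n=2$ and $\mathbf L=(1,1,0)$. Suppose that only demands in which all users request different files must be served. Then $(M,R_0,R_{\rm sbs})=(1,0,\tfrac12)$ is achievable with linear placement if and only if $k=0$.*

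The proof is in Appendix B. Our lifting serves distinct requests using only the deliveries of the original code for distinct requests. By Theorem 3, no lifting with this property and a linear placement can always be lossless.

Theorems 1 and 2 follow from one lemma, in which the original code may have any library size $m$.

**Lemma 1.** *Let $(pm,r_0,r_s)\in\mathcal R^{\rm lin}_{m,0}(\boldsymbol\ell)$. Given $n$ and $\mathbf L$, let*

$$Y_h\sim{\rm Binomial}(m,L_h/n),\qquad \lambda_h=\frac nm\,\mathbb E\min\{Y_h,\ell_h\}.$$

*Then, for every $\eta\in(0,1]$ and every $k$,*

$$\Big(\frac{pn}{\eta},\ \ \frac{nr_0}{m\eta}+\sum_h\Big[L_h-\frac{\lambda_h}{\eta}\Big]^+,\ \ \frac{nr_s}{m\eta}\Big)\in\mathcal R^{\rm lin}_{n,k}(\mathbf L).$$

### B. Tensor-product Placement and Delivery (Proof of Lemma 1)

We call the original code the *base code*, and its $m$ files *virtual files*. An example shows the idea.

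**Example 1.** Let $m=n=2$ and $L_h=\ell_h=1$. Choose pairwise independent vectors $v_1,\dots,v_N$ of length two. Encode file $i$ into four packets, arranged as two vectors $a_i,b_i$ of length two. Apply the base placement, entry by entry, to the pair of $2\times2$ matrices

$$G_1=\sum_iv_ia_i^{\top},\qquad G_2=\sum_ib_iv_i^{\top}.$$

After the $k$ broadcast files are subtracted, two terms remain in each sum. Let $(u_i)_{i\in\mathcal T}$ be the basis dual to $(v_i)_{i\in\mathcal T}$. For $i,j\in\mathcal T$,

$$u_i^\top G_1u_j=a_i^\top u_j,\qquad u_i^\top G_2u_j=u_i^\top b_j.$$

By linearity, each SBS can carry out this change of basis on its own cache. It then holds four copies of the base placement. In copy $(i,j)$, the first virtual file comes from file $i$ alone and the second from file $j$ alone.

The base delivery gives a user three of the four packets of its file $i$. One packet is missed because copy $(i,i)$ holds two. With a suitable $(4,3)$ erasure code, the loss is a factor $4/3$ for every $k$. □

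We now give the general construction. Since the regions are closed, we may assume that $\eta$ is rational and that the base code meets the stated sizes. Let it have file length $b$ symbols, placement matrices $\Lambda_{h,r}$, and worst-case error probability $P_b\to0$.

Choose an integer $w$ such that, with $J=wmn^{m-1}$, the number $\eta J$ is an integer at least $m$. Let $\mathbb K$ be a large extension field of $\mathbb F$, independent of $b$. A *packet* is an element of $\mathbb P=\mathbb K^b$. The base code acts on packets separately in each coordinate of $\mathbb K$ over $\mathbb F$.

Let $V=\mathbb K^n$, and choose $v_1,\dots,v_N\in V$ such that any $n$ of them form a basis. We use the following notation.

- For $t\in V^{\otimes(m-1)}\otimes\mathbb P$, the tensor $v\otimes_rt\in V^{\otimes m}\otimes\mathbb P$ has $v$ inserted as its $r$-th factor.
- For an $n$-set $\mathcal T\subseteq[N]$, the functionals $(u_i)_{i\in\mathcal T}$ form the basis dual to $(v_i)_{i\in\mathcal T}$.
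- For a word $\sigma$ over $\mathcal T$, let $u_\sigma=u_{\sigma_1}\otimes u_{\sigma_2}\otimes\cdots$. Applied to a tensor of matching order, it gives a packet.
- The word $\sigma\setminus r$ is $\sigma$ without its $r$-th letter.

*Precoding.* Each file consists of $\eta J$ packets. A matrix $\Gamma\in\mathbb K^{J\times\eta J}$ encodes $F_i$ into $J$ packets, arranged as tensors

$$t_{i,j,r}\in V^{\otimes(m-1)}\otimes\mathbb P,\qquad j\in[w],\ r\in[m].$$

We require the following property.

**(P)** For every $\mathcal T$, any $\eta J$ of the $J$ packets $u_\tau(t_{i,j,r})$, indexed by $(j,r,\tau)\in[w]\times[m]\times\mathcal T^{m-1}$, determine $F_i$.

For each $\mathcal T$, these packets are $A_{\mathcal T}\Gamma F_i$ for an invertible matrix $A_{\mathcal T}$. Each maximal minor of $A_{\mathcal T}\Gamma$ is a nonzero polynomial in the entries of $\Gamma$. The number and degrees of these polynomials do not depend on $\mathbb K$ or $b$. Hence (P) can be met once $\mathbb K$ is large enough.

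*Placement Phase.* Define

$$G_{j,r}=\sum_{i\in[N]}v_i\otimes_rt_{i,j,r},\qquad Z_h=\Big(\sum_{r\in[m]}\Lambda_{h,r}G_{j,r}\Big)_{j\in[w]},$$

where $\Lambda_{h,r}$ acts on the factor $\mathbb P$. This placement is linear and does not depend on $\mathcal T$.

*Delivery Phase.* The MBS first sends the $k$ files outside $\mathcal T$. For each $(j,\sigma)\in[w]\times\mathcal T^m$, SBS $h$ applies $u_\sigma$ to the $j$-th component of $Z_h$ and obtains $\sum_r\Lambda_{h,r}u_\sigma(G_{j,r})$. This is exactly its base cache for the $m$ virtual files

$$u_\sigma(G_{j,r})=u_{\sigma\setminus r}(t_{\sigma_r,j,r})+\sum_{i\notin\mathcal T}u_{\sigma_r}(v_i)\,u_{\sigma\setminus r}(t_{i,j,r}),\qquad r\in[m].\tag{1}$$

We call this instance of the base code *copy* $(j,\sigma)$. Every SBS knows the sum in (1). Thus virtual file $r$ reveals one coded packet of $F_{\sigma_r}$, and different triples $(j,\sigma,r)$ reveal different packets.

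In copy $(j,\sigma)$, SBS $h$ requests the $\ell_h$ smallest indices in $\{r:\sigma_r\in\mathcal D_h\}$. If there are fewer, it requests all of them and completes its request arbitrarily. The MBS and the SBSs run the base downlink and sidelink delivery in every copy.

For uniform $\sigma$, the number of $r$ with $\sigma_r\in\mathcal D_h$ is distributed as $Y_h$. So SBS $h$ collects $wn^m\,\mathbb E\min\{Y_h,\ell_h\}=J\lambda_h$ wanted packets. Permuting the letters of $\mathcal D_h$ in $\sigma$ does not change which of these indices are requested. Hence each file in $\mathcal D_h$ contributes exactly $J\lambda_h/L_h$ packets.

The MBS sends $[\eta J-J\lambda_h/L_h]^+$ further coded packets of each such file. By (P), SBS $h$ then decodes.

*Performance.* There are $wn^m$ copies, and a packet is a fraction $1/(\eta J)$ of a file. The memory and both loads of the base code are therefore multiplied by $wn^m/(\eta J)=n/(m\eta)$. The further packets cost $\sum_h[L_h-\lambda_h/\eta]^+$.

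One copy contains at most $m\le\eta J$ coded packets of any file in $\mathcal T$. By (P) these packets are jointly uniform. They are also independent of the other files, so the virtual library (1) is uniform. The error probability is thus at most $wn^m[\mathbb K:\mathbb F]P_b$, which vanishes. ∎

### C. Proof of Theorem 1

Take $m=n$ and $\boldsymbol\ell=\mathbf L$ in Lemma 1. Since $\mathbb EY_h=L_h$,

$$L_h-\lambda_h=\mathbb E[Y_h-L_h]^+=\tfrac12\mathbb E|Y_h-L_h|\le\tfrac12\sqrt{L_h(1-L_h/n)}.$$

Setting $\eta=1$ gives the second point.

For integers $L\ge1$ and $y\ge0$, we have $\min\{y,L\}\ge L\big(1-(1-1/L)^y\big)$. Also $\mathbb E(1-1/L_h)^{Y_h}=(1-1/n)^n\le1/e$ when $L_h\ge1$. Together with the previous bound, this gives $\lambda_h\ge(1-\epsilon)L_h$ for all $h$. Setting $\eta=1-\epsilon$ gives the first point. ∎

### D. Proof of Theorem 2

We use Theorem 4(a) and inequality (3), whose proofs do not depend on this section. Assume $\delta<1$, and suppose there is a sequence of counterexamples with $n\to\infty$.

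By Theorem 4(a), each has $M<(1-1/\mathsf H)n$. Then (3) gives $R_0+R_{\rm sbs}\ge L_1/\mathsf H$. To reach a contradiction, it suffices to lift one member of the sequence with an additional downlink load of at most $\delta L_1/\mathsf H$.

If $L_1$ is unbounded along the sequence, Theorem 1 does this, because its additional load is at most $\mathsf H\sqrt{L_1}/2$.

Otherwise, pass to a subsequence on which $\mathbf L$ is constant. The loads are bounded: a counterexample has $R_0+\delta(R_0+R_{\rm sbs})<K$, since an excess load of $K$ needs no cache. So we may assume that $(M/n,R_0,R_{\rm sbs})\to(p,r_0,r_s)$. We claim that

$$(pn',r_0,r_s)\in\mathcal R^{\rm lin}_{n',k'}(\mathbf L)\quad\text{for all }n'\ge L_1\text{ and all }k'.\tag{2}$$

Fix $n'$ and $k'$. Take a member of the sequence, denote its library size by $m$, and let $g=\lceil m/n'\rceil$. Repeating its delivery $g$ times on the same placement serves the occupancy numbers $\ell_h=\min\{gL_h,m\}$ at $g$ times the loads.

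Apply Lemma 1 to this code, with target library size $n'$ and $\eta=1$. Since $\ell_h\ge\mathbb EY_h$,

$$L_h-\lambda_h\le\frac{n'}{2m}\sqrt{{\rm Var}\,Y_h}\le\frac12\sqrt{\frac{n'L_h}{m}}.$$

Let $m\to\infty$ along the sequence. This term vanishes and $gn'/m\to1$, so (2) follows by closedness.

Now take $(n',k')=(n,k)$ from a late member. Use (2) on a fraction $\gamma=1-\delta/\mathsf H^2$ of every file, and send the rest of the requested files uncoded. Late in the sequence, $\gamma pn\le M$, $\gamma r_0\le R_0$ and $\gamma r_s\le R_{\rm sbs}$. The uncoded part adds at most $(1-\gamma)K\le\delta L_1/\mathsf H$ to the excess load. This is the required contradiction. ∎

## IV. Arbitrary Placement: Exact Optimality Results

### A. Main Results and Discussion

Let $p=M/n$, $\kappa=\min\{K,n\}$ and $z=n-\kappa$. Call a demand *full* if $|\bigcup_h\mathcal D_h|=\kappa$. For any demand, let

$$e_h=n-\Big|\bigcup_{j\ne h}\mathcal D_j\Big|$$

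be the number of files in $\mathcal T$ that no SBS other than $h$ requests. When $\mathsf HM\le n$, define

$$\mathcal P=\Big\{\mathbf s\in\mathbb R^{\mathsf H}: s_h\ge p\ \ \forall h,\ \ \sum_hs_h\le1\Big\},\qquad C(\mathbf s)=\kappa-\mathsf HM+z\sum_hs_h.$$

**Theorem 4 (Exact optimality).** *The following hold for every $k$, for both $\mathcal R_{n,k}(\mathbf L)$ and $\mathcal R^{\rm lin}_{n,k}(\mathbf L)$.*

*(a) Let $M\ge(1-1/\mathsf H)n$ and $\mu=[1-p]^+$. Loads $R_0,R_{\rm sbs}\ge0$ are achievable if and only if*

$$R_0+R_{\rm sbs}\ge L_1\mu\qquad\text{and}\qquad \mathsf HR_0+(\mathsf H-1)R_{\rm sbs}\ge K\mu.$$

*(b) Let $\mathsf H=2$ and $M\le n/2$, so that $e_1=n-L_2$ and $e_2=n-L_1$. Loads are achievable if and only if, for some $\mathbf s\in\mathcal P$,*

$$R_0\ge C(\mathbf s)\qquad\text{and}\qquad R_{\rm sbs}\ge\sum_{h=1}^2\big[M-e_hs_h+C(\mathbf s)-R_0\big]^+.$$

*(c) Let $\mathsf HM\le n$. The smallest achievable $R_0$ is $\kappa(1-\mathsf Hp)$. At this value, the smallest sidelink load is $(\mathsf H-1)Kp$ if $K<n$, and*

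$$\min_{\mathbf s\in\mathcal P}\ \max_{\text{full demands}}\ \sum_h[M-e_hs_h]^+\qquad\text{if }K\ge n.$$

Parts (a) and (b) together solve the network with two SBSs. The network with one SBS was solved in [1], as was the point of (a) with $R_{\rm sbs}=0$.

**Example 2.** Consider the network of [1, Fig. 2], with $N=20$, $k=4$ and $\mathbf L=(6,4,3,3)$, but with $M=12/13$. Here $e_h=L_h$ for full demands, and $s_h=M/L_h$ defines a point of $\mathcal P$. By (c), the minimum downlink load $R_{\rm mbs}=212/13$ needs no sidelink at all. At the same downlink load, the scheme of [1, Theorem 3] has sidelink load $36/13$. □

### B. Achievable Schemes

The converse is proved in Appendix A. The schemes below use MDS codes over an extension field. Rounding their sizes costs $o(B)$ symbols. In each scheme the MBS starts by sending the $k$ files outside $\mathcal T$.

*Part (a).* Mark $\mathsf H$ disjoint parts of size $\mu$ in every file. As in [1], SBS $h$ stores $n$ MDS parities across the $N$ files at each position outside part $h$. This takes memory $n(1-\mu)\le M$. After the first transmission, SBS $h$ lacks only a string $U_h$ of length $L_h\mu$, which all other SBSs know.

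Let $R=R_0+R_{\rm sbs}$. The two inequalities allow us to choose $R_h\in[0,R-L_h\mu]$ with $\sum_{h\ge1}R_h=R_{\rm sbs}$. Divide $RB$ symbol slots so that the MBS owns $R_0B$ of them and SBS $h$ owns $R_hB$. Write the symbols of $U_h$ into distinct slots not owned by SBS $h$. Each owner sends the sum of the symbols in its slot, and each SBS cancels the symbols meant for the others.

*Parts (b) and (c).* Fix $\mathbf s\in\mathcal P$. Split each file into parts of sizes $s_1,\dots,s_{\mathsf H}$ and an uncached remainder. SBS $h$ stores $MB$ linear combinations of the symbols in part $h$ of all $N$ files, using a matrix in which any $MB$ columns are independent.

The MBS sends the remainders of the requested files. For each $h$, it also sends an uncoded amount $ns_h-M$ from part $h$ of the files in $\mathcal T$, starting with the files in $\bigcup_{j\ne h}\mathcal D_j$. The excess load is at most

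$$\kappa\Big(1-\sum_hs_h\Big)+\sum_h(ns_h-M)=C(\mathbf s).$$

Exactly $MB$ symbols of part $h$ have not been sent, so SBS $h$ decodes all of them. Those that the other SBSs still need form a string of length

$$[(n-e_h)s_h-(ns_h-M)]^+=[M-e_hs_h]^+.$$

For (b), the MBS spends its remaining load $R_0-C(\mathbf s)$ on the first symbols of the sum of the two strings, padded with zeros. The SBSs send the rest.

For (c), each SBS sends its whole string. If $K<n$, take $s_h=p$. If $K\ge n$, then $z=0$ and every $\mathbf s\in\mathcal P$ has $C(\mathbf s)=n-\mathsf HM$.

It remains to see that full demands are the worst. In any other demand, some file is requested at two SBSs and some file of $\mathcal T$ at none. Replace the former by the latter at one of the two SBSs. This enlarges $\bigcup_h\mathcal D_h$ and increases no $e_h$. ∎

## V. Conclusions

Under linear placement, with a fixed number of SBSs and a large residual library, advance knowledge of the cache-less users' requests is worth a vanishing fraction of the load. In this regime it suffices to study the network with $k=0$. Every improved code with linear placement for that network carries over to all $k$, although our lifting has exponential subpacketization.

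Two questions remain open. The first is whether $\mathcal R_{n,k}=\mathcal R_{n,0}$ for all finite parameters. Theorem 3 shows that a proof under linear placement would have to use the deliveries for repeated requests. The second is whether nonlinear placements can be lifted with vanishing loss.

## Appendix A: Proof of the Converse in Theorem 4

By Proposition 1, it suffices to treat $k=0$. We pass to a subsequence of codes along which all normalized entropies and lengths converge, so the terms from Fano's inequality disappear.

### A. Basic Inequalities

For $\mathcal S\subseteq[\mathsf H]$, let $f_{\mathcal S}(x)$ be the average of $H(Z_{\mathcal S}\mid F_{[n]\setminus\mathcal A})$ over all $x$-subsets $\mathcal A$ of $[n]$. Then $f_{\mathcal S}(0)=0$ and $f_{\mathcal S}(n)\le|\mathcal S|M$.

Averaged over nested sets $\mathcal A'\subseteq\mathcal A$ of sizes $x'\le x$, the entropy $H(F_{\mathcal A\setminus\mathcal A'}\mid Z_{\mathcal S},F_{[n]\setminus\mathcal A})$ equals

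$$(x-x')-\big(f_{\mathcal S}(x)-f_{\mathcal S}(x')\big).$$

For $x'=x-1$, this average lies in $[0,1]$ and is nondecreasing in $x$. Thus $f_{\mathcal S}$ is concave, and $f_{\mathcal S}(x)/x$ is nonincreasing and at most one. This is a form of Han's inequality, which was also used in [1].

SBS $h$ decodes from $Z_h$ and the messages that it does not send. Fix a demand and average over all relabelings of the files. With $\bar R_j$ the average length of $X_j$, we have $\sum_j\bar R_j\le R_{\rm sbs}$ and

$$R_0+\sum_{j\ne h}\bar R_j\ \ge\ L_h-f_{\{h\}}(n)+f_{\{h\}}(n-L_h)\ \ge\ L_h(1-p).\tag{3}$$

Taking $h=1$, and summing over $h$, gives the two inequalities of part (a).

Now write $f=f_{[\mathsf H]}$ and $c_h=f-f_{[\mathsf H]\setminus\{h\}}$, and let the demand be full. All caches together with $X_0$ determine the requested files, so

$$R_0\ge\kappa-f(n)+f(z).\tag{4}$$

Let $Z'=(Z_j)_{j\ne h}$ and $\mathcal D'=\bigcup_{j\ne h}\mathcal D_j$. The triple $(X_0,X_h,Z')$ determines $F_{\mathcal D'}$. By successive decoding, as in [12, Lemma 2],

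$$\begin{aligned}H(X_0,X_h\mid Z')&\ge H(F_{\mathcal D'}\mid Z')+H(X_0\mid Z_{[\mathsf H]},F_{\mathcal D'})\\&\ge H(F_{\mathcal D'}\mid Z')+H(F_{\mathcal D_h\setminus\mathcal D'}\mid Z_{[\mathsf H]},F_{\mathcal D'}).\end{aligned}$$

Averaging over relabelings gives

$$R_0+\bar R_h\ge\kappa-(\mathsf H-1)M+f(z)-c_h(e_h).\tag{5}$$

Note that $e_h\ge z$.

Let $\theta=f(z)/z$ if $z>0$, and $\theta=1$ otherwise. Then $f(x)\le\theta x$ for all $x\ge z$. We claim that for any integers $x_h$ between $\max\{z,1\}$ and $n$,

$$\sum_h\frac{c_h(x_h)}{x_h}\le\theta.\tag{6}$$

To prove this, relabel the SBSs so that $x_1\le\dots\le x_{\mathsf H}\le x_{\mathsf H+1}:=n$, and let $\mathcal S_h=\{h,\dots,\mathsf H\}$. Conditioning reduces entropy, so $f_{\mathcal S_h}-f_{\mathcal S_{h+1}}\ge c_h$. Hence

$$\frac{f_{\mathcal S_h}(x_h)}{x_h}\ge\frac{c_h(x_h)}{x_h}+\frac{f_{\mathcal S_{h+1}}(x_{h+1})}{x_{h+1}}.$$

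Summing over $h$ gives (6).

### B. Proof of Part (b)

The inequalities above use only decodability and $H(Z_h)\le M$. So we may append library symbols to each cache until $H(Z_h)=M$ in the limit. Then $f_{\{h\}}(x)\ge px$ for all $x$.

Let $t_h=c_h(e_h)/e_h$, with $t_h=0$ if $e_h=0$. We have $t_h\le\theta-p$, and (6) gives $t_1+t_2\le\theta$. Put $s_h=\max\{t_h,p\}$. Then $s_1+s_2\le\max\{\theta,2p\}\le1$, so $\mathbf s\in\mathcal P$. It suffices to show that

$$R_0\ge C(\mathbf s)\qquad\text{and}\qquad R_0+\bar R_h\ge C(\mathbf s)+M-e_hs_h.\tag{7}$$

If $\theta\ge2p$, then $f(z)\ge z(s_1+s_2)$ and $c_h(e_h)\le e_hs_h$. So (7) follows from (4) and (5).

If $\theta<2p$, then $s_1=s_2=p$, and (4) gives $R_0\ge\kappa(1-\theta)\ge\kappa(1-2p)=C(\mathbf s)$. Since $e_h\ge z$,

$$f(z)-c_h(e_h)\ge z\theta-e_h(\theta-p)\ge2zp-e_hp.$$

With (5), this gives the second inequality of (7). ∎

### C. Proof of Part (c)

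By (4) and concavity, $R_0\ge\kappa(1-f(n)/n)\ge\kappa(1-\mathsf Hp)$.

Suppose equality holds. Then $f(n)=\mathsf HM$ and $f(z)=z\mathsf Hp$, so $R_0=\kappa-\mathsf HM+f(z)$ and $c_h(n)\ge M$. Let $s_h$ be the maximum of $c_h(x)/x$ over $\max\{z,1\}\le x\le n$. Then $s_h\ge p$, and $\sum_hs_h\le\theta\le1$ by (6). For every full demand, (5) gives $\bar R_h\ge M-e_hs_h$, and therefore

$$R_{\rm sbs}\ge\sum_h[M-e_hs_h]^+.$$

This is the claim for $K\ge n$. If $K<n$, then $\theta=\mathsf Hp$ forces $s_h=p$ for all $h$. Since $e_h=n-K+L_h$, the sum equals $(\mathsf H-1)Kp$. ∎

## Appendix B: Proof of Theorem 3

*Achievability for $k=0$.* Split $F_i$ into halves $(x_i,y_i)$, and let

$$Z_1=(x_1,x_2),\qquad Z_2=(y_1,y_2),\qquad Z_3=(y_1+x_2,\ y_2+x_1).$$

If SBS 1 wants $F_i$ and SBS 2 wants $F_j$ with $j\ne i$, then SBS 3 sends $y_i+x_j$.

*Converse for $k\ge1$.* The proof of Proposition 1 preserves distinct requests, so we may take $k=1$. Suppose the triple is achievable, and pass to limits as in Appendix A.

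For a permutation $(i,j,l)$ of $(1,2,3)$, let SBS 1 request $F_i$, SBS 2 request $F_j$, and the cache-less user request $F_l$. Let $S_{ij}=(X_0,\dots,X_3)$ be the messages. Since $R_0=0$, we have $H(X_0\mid F_l)=0$, and so $H(S_{ij}\mid F_l)\le\frac12$.

Each of $(Z_1,S_{ij})$ and $(Z_2,S_{ji})$ determines $F_i$, and together they also determine $F_j$. By submodularity,

$$3\ge H(Z_1,S_{ij}\mid F_l)+H(Z_2,S_{ji}\mid F_l)\ge1+2.$$

Equality holds for every permutation. Hence, for $h=1,2$,

$$H(Z_h\mid F_l)=1,\qquad H(S_{ij}\mid F_l)=\tfrac12,\qquad I(Z_h;S_{ij}\mid F_l)=0.$$

As $X_h$ is a function of $(Z_h,X_0)$, it follows that $H(X_h\mid F_l)=0$ for $h=1,2$. Therefore

$$H(S_{ij}\mid Z_3,F_l)=0\qquad\text{and}\qquad H(Z_3\mid S_{ij},F_l)\le\tfrac12.\tag{8}$$

Put $x_i=\Lambda_{1,i}F_i$ and $y_i=\Lambda_{2,i}F_i$. Since $(Z_1,S_{ij})$ determines $F_i$,

$$\tfrac12=H(Z_1,S_{ij}\mid F_i,F_l)=H(x_j)+H(S_{ij}\mid x_j,F_i,F_l).$$

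The same holds with $i$ and $j$ exchanged, and $H(x_i)+H(x_j)\ge H(Z_1\mid F_l)=1$. Thus $H(x_j)=\frac12$ and $H(S_{ij}\mid x_j,F_i,F_l)=0$. In the same way, $H(y_i)=\frac12$ and $H(S_{ij}\mid y_i,F_j,F_l)=0$.

Given $(x_j,y_i,F_l)$, the files $F_i$ and $F_j$ are independent, and each determines $S_{ij}$. Hence $H(S_{ij}\mid x_j,y_i,F_l)=0$.

Define the subspaces $P_i=\Lambda_{3,i}(\ker\Lambda_{1,i})$ and $Q_i=\Lambda_{3,i}(\ker\Lambda_{2,i})$. By (8),

$$\dim(P_j+Q_i)=H(Z_3\mid x_j,y_i,F_l)\le\tfrac12\qquad(i\ne j).\tag{9}$$

Again by (8), the triple $(Z_1,Z_3,F_l)$ determines $S_{ij}$ and $S_{ji}$, and so both $F_i$ and $F_j$. Therefore

$$\dim(P_i+P_j)=H(Z_3\mid x_i,x_j,F_l)\ge H(F_i,F_j\mid x_i,x_j)=1.$$

Likewise $\dim(Q_i+Q_j)\ge1$. Since $\dim Q_1\le\frac12$ by (9), we get $\dim Q_3\ge\frac12$. Finally,

$$1\le\dim(P_1+P_2+Q_3)\le\dim(P_1+Q_3)+\dim(P_2+Q_3)-\dim Q_3\le\tfrac12,$$

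a contradiction. ∎
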